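\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Sig}{\mathbf{\Sigma}}
\newcommand{\rr}{\hat\beta_{\lambda}}
\newcommand{\pca}{\hat\beta_{PCA,\lambda}}
\DeclareMathOperator{\Risk}{Risk}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\title{A Risk Comparison of PCA Least Squares and Ridge Regression\\ by the Triangle Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dhillon, Foster, Kakade and Ungar proved that least squares on the leading principal components (PCA-OLS) has at most 4 times the risk of ridge regression (RR). This note gives a proof that evaluates neither risk and has no cases. One line shows that, in mean square, RR is at least as close to PCA-OLS as it is to the truth. The triangle inequality then gives the factor $4=(1+1)^2$.
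\end{abstract}

\section{Introduction}

Let $\X$ be a fixed $n\times p$ design matrix, and suppose we observe
\[
Y=\X\beta+\epsilon,
\]
where the coordinates of $\epsilon$ are independent, with mean $0$ and variance $\sigma^2$. Put $\Sig=\frac1n\X^\top\X$. For random vectors $U,V\in\mathbb{R}^p$, define
\[
d(U,V)=\Big(\E\,\|\Sig^{1/2}(U-V)\|^2\Big)^{1/2}.
\]
This is the $L^2$ distance between $\Sig^{1/2}U$ and $\Sig^{1/2}V$, so it obeys the triangle inequality. The risk of an estimator $\hat\beta$ is its squared distance to the truth:
\[
\Risk(\hat\beta)=d(\hat\beta,\beta)^2 .
\]

\citet{dfku} compared PCA-OLS with RR by deriving a formula for each risk and bounding the ratio of corresponding terms, separately for large and small eigenvalues.\footnote{Constant-factor comparisons of truncation and linear shrinkage appear earlier, for minimax risk, in \citet{dlm}. For recent instance-wise comparisons under random design, see \citet{kim}.} We bound the distance \emph{between} the two estimators instead.

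\subsection{The Weights of Ridge Regression (RR)}

As in \citet{dfku}, we work in the PCA basis, where $\Sig=\diag(\lambda_1,\ldots,\lambda_p)$ and
\[
d(U,V)^2=\sum_j\lambda_j\,\E(U_j-V_j)^2 .
\]
A coordinate with $\lambda_j=0$ corresponds to a zero column of $\X$. It affects neither the fit nor $d$, so we delete it. The least squares estimator is then $Z=\Sig^{-1}\frac1n\X^\top Y$, and $\E Z=\beta$.

For a fixed $\lambda\ge0$, the ridge estimator $\rr$ minimizes $\frac1n\|Y-\X b\|^2+\lambda\|b\|^2$ over $b$. Thus $\rr=(\Sig+\lambda\mathbf{I})^{-1}\Sig Z$, that is,
\[
[\rr]_j=a_jZ_j,\qquad a_j=\frac{\lambda_j}{\lambda_j+\lambda}\in(0,1].
\]

\section{Least Squares with PCA as Rounded Ridge (PCA-OLS)}

PCA-OLS keeps the coordinates of $Z$ whose eigenvalue is at least $\lambda$ and sets the others to zero:
\[
[\pca]_j=r_jZ_j,\qquad r_j=\mathbf{1}\{\lambda_j\ge\lambda\}=\mathbf{1}\{a_j\ge\tfrac12\}.
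\]
So $r_j$ is $a_j$ rounded to the nearer of $0$ and $1$,\footnote{\citet[Section~3]{frostig} use this relation to compute principal component projections from a ridge solver. Passing to a nearest point, and losing a factor 2 through the triangle inequality, is also a standard device. We have not seen Inequality~\ref{eq:close}, which connects the two, stated before.} which means that
\begin{equation}\label{eq:round}
|r_j-a_j|=\min(a_j,\,1-a_j).
\end{equation}

The following statement contains Theorem 2 of \citet{dfku}.

\begin{theorem}[Risk Inflation of PCA-OLS]\label{thm:main}
For every $\lambda\ge0$,
\[
0\le\Risk(\pca)\le4\Risk(\rr).
\]
For every $\lambda>0$, the ratio $\Risk(\pca)/\Risk(\rr)$ equals $0$ on some problem and $4$ on another.
\end{theorem}

\begin{proof}
A second moment is a variance plus a squared mean, and $\E Z_j=\beta_j$. Hence, by Equation~\ref{eq:round},
\[
\E(r_jZ_j-a_jZ_j)^2
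=(r_j-a_j)^2\big(\Var Z_j+\beta_j^2\big)
\le a_j^2\Var Z_j+(1-a_j)^2\beta_j^2
=\E(a_jZ_j-\beta_j)^2 .
\]
Multiplying by $\lambda_j$ and summing over $j$ gives
\begin{equation}\label{eq:close}
d(\pca,\rr)\le d(\rr,\beta).
\end{equation}
By the triangle inequality, $d(\pca,\beta)\le2\,d(\rr,\beta)$. Squaring proves the bound.

For tightness, take $p=1$, $\beta=0$ and $\sigma>0$. The two errors are $r_1Z_1$ and $a_1Z_1$, so the ratio is $(r_1/a_1)^2$. This is $0$ when $0<\lambda_1<\lambda$ and $4$ when $\lambda_1=\lambda$.
\end{proof}

The proof shares with the original one the PCA basis and the splitting of a second moment into variance and squared mean. It does without the formula for the ridge risk (Lemma 1 of \citealp{dfku}), the formula for the PCA-OLS risk, and the two ratio estimates. In particular, $\Var Z_j$ is never computed. The bound therefore holds, with the same proof, for any noise with mean zero and finite second moments, including correlated and heteroscedastic noise.

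\citet{dfku} also show that the ratio can be arbitrarily small when RR is allowed its own best penalty. The Appendix gives a short proof of this stronger form of tightness.

\section{Conclusion}

Rounding the ridge weights to $0$ or $1$ moves the estimator by no more than its own root mean square error. That error can therefore at most double, and the risk can at most quadruple.

\appendix
\section*{Appendix A.}

\noindent{\bf Tuning does not bring RR within a constant factor of PCA-OLS.}

\smallskip
Take $n=p\ge2$, $\sigma^2=n$, and
\[
\X=\sqrt n\,\diag(\sqrt2,1,\ldots,1),\qquad
\beta=\big(\sqrt{2(p-1)},0,\ldots,0\big).
\]
Then $\Sig=\diag(2,1,\ldots,1)$ and $Z_j=\beta_j+\epsilon_j/\sqrt{n\lambda_j}$, so $\lambda_j\Var Z_j=1$. With threshold $2$, PCA-OLS keeps only the first coordinate and has risk $1$.

For RR with any penalty $\lambda\ge0$, count only the squared bias of the first coordinate and the variances of the others:
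\[
\Risk(\rr)\ \ge\ (p-1)\left[\frac{4\lambda^2}{(2+\lambda)^2}+\frac{1}{(1+\lambda)^2}\right]
\ \ge\ (p-1)\,\frac{\lambda^2+1}{(1+\lambda)^2}\ \ge\ \frac{p-1}{2}.
\]
Therefore
\[
\frac{\Risk(\hat\beta_{PCA,2})}{\inf_{\lambda\ge0}\Risk(\rr)}\le\frac{2}{p-1},
\]
which tends to $0$ as $p\to\infty$. The design with one large eigenvalue is that of \citet{dfku}. Their choice of parameters leads, through two cases, to the bound $(p-1)^{-1/3}$.

\end{document}
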